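# Private Robust Regression from Perturbed Statistics: How Many Rounds Remove the Parameter Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private estimators are computed from noisy sums, such as sufficient statistics, histograms or gradients. We ask how many adaptive rounds of such releases are needed before the error stops depending on an a priori bound on the parameter. We study linear regression with $p$ standard Gaussian covariates, noise level $\sigma$, coefficients of norm at most $R$, and a fraction $\lambda$ of contaminated responses. We treat three families of protocols: arbitrary additive noise on fresh rows, Gaussian noise on reused rows, and fully interactive local privacy.

For large $p$, sample size polynomial in $p$, and $r\le p^{1/8}$, every $r$-round protocol has worst-case error at least $R(c\lambda/r^a)^r$. Here $a=1$ for the first family and $a=7$ for the others. For small $\lambda$ and a large enough polynomial sample size, an iterated trimming estimator attains $R(C\lambda\log(er)/r)^r+C\lambda\sigma$. In this regime, with $\lambda$ fixed, reaching the noise level takes $\Theta(\log(R/\sigma)/\log\log(R/\sigma))$ rounds, with leading constant one for the first family. If a fixed fraction of covariates can also be contaminated, $\frac19\log\log p$ rounds cannot improve on the zero estimator by one percent. We deduce an unbounded gap between Perturbed M-Estimation and every protocol in these families with a bounded number of rounds.

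***Keywords—*** Differential Privacy, Robust Statistics, Sufficient Statistics Perturbation, Objective Perturbation, Round Complexity, Minimax Bias

## 1 Introduction

The simplest way to protect a statistic is to add noise to it, and much of the practice of Differential Privacy (DP) follows this recipe. A regression can be fitted from perturbed sufficient statistics (Awan and Slavković, 2021), from perturbed coefficients of a polynomial loss (Zhang et al., 2012) or from a perturbed histogram (Lei, 2011). Noisy gradient and Newton methods repeat the recipe, choosing each statistic after seeing the previous ones (Avella-Medina et al., 2023). The number of repetitions matters, since each is another request to a data curator or another contact with respondents.

These methods typically start from bounds on the data or the parameter, and a safe bound can be far larger than the residual noise. Slavković and Molinari (2021) proposed to avoid such bounds through robust statistics. Their Perturbed M-Estimator inserts a loss with bounded derivative into the objective perturbation mechanism of Chaudhuri et al. (2011) and Kifer et al. (2012). In their linear regression examples it clearly outperforms sufficient statistics perturbation. This leaves a basic question open. Is the advantage intrinsic, or could a better choice of statistics, released once or a few times, do as well?

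Earlier work addresses parts of this question. Bickel (1975) and Rousseeuw and Croux (1994) study particular one-step and several-step M-Estimators. Liu et al. (2023) and Lev et al. (2026) give iterative private regression methods, the former allowing corrupted responses. In the local model, Smith et al. (2017) prove round lower bounds for convex optimization by algorithms that query the loss near chosen points. Daniely and Feldman (2019) and Dagan and Feldman (2020), the closest works to ours, prove exponential lower bounds for non-interactive protocols on specially constructed distributions. Joseph et al. (2019) separate forms of interactivity using pointer-chasing problems. We are not aware of an earlier tight tradeoff between rounds and error for robust regression that allows arbitrary statistics in every round.

In this paper we determine that tradeoff for Gaussian designs with contaminated responses, up to the factors displayed in the abstract. With polynomially many observations, the best single release has error of order $\lambda R$, and a fixed number $r$ of releases gives order $\lambda^rR$, as long as this exceeds $\lambda\sigma$. For larger $r$ the optimal convergence is faster than geometric, because the contamination must be divided among $r$ scales. Contaminated covariates create a second obstacle, which grows with the dimension. The lower bounds need no computational assumption. They concern the three families of protocols defined below, and not all centrally private mechanisms.

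The proofs build on several known ideas. Hiding a random direction by matching moments is due to Diakonikolas, Kane and Stewart (2017). It was applied to regression by Diakonikolas, Kong and Stewart (2019), and extended to singular laws by Diakonikolas, Kane, Ren and Sun (2023). Matching moments by duality appears in Dagan and Feldman (2020) and Diakonikolas, Kane, Pittas and Zarifis (2021). Revealing one direction per round goes back to Nemirovski (1994), and the link between local privacy and statistical queries to Kasiviswanathan et al. (2011). The new ingredients are the nested contaminations and the reduction that handles centrally added noise.

Section 2 sets out the model and the protocols. Section 3 states the main results, and Section 4 applies them to existing methods. Section 5 lists open questions. The proofs are in Appendix A.

## 2 A Robust View of Perturbed Statistics

A database has $n$ independent rows $d_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$. Under the reference model $F_\beta$,
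$$x\sim\mathcal N(0,I_p),\qquad y\mid x\sim\mathcal N(x^T\beta,\sigma^2),\qquad \|\beta\|\le R .$$
Following Huber (1964), the rows are actually drawn from
$$F=(1-\lambda)F_\beta+\lambda G .$$
We write $\mathcal F_{xy}(\beta)$ for the set of these laws with $G$ arbitrary. We write $\mathcal F_y(\beta)$ for the subset in which $x\sim\mathcal N(0,I_p)$ under $G$ too. In this subset, each response is replaced with probability $\lambda$ by a value that may depend on $x$. The quantities $R>0$, $\sigma\ge0$ and $\lambda\in(0,1)$ are known. The letters $c,C$ denote positive absolute constants whose values may change.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for every event $S$ and all $D,D'$ differing in one row. It is $\epsilon$-DP if $\delta=0$.

**Definition 1.** An *$r$-round protocol* makes $r$ releases and outputs any function $\hat\beta$ of the transcript. The functions and noise laws of a round may depend arbitrarily on earlier releases and public randomness. Given these, the noise is drawn afresh. We consider three models.

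* **(M1) Arbitrary noise, fresh rows.** The rows are split in advance into batches $B_1,\dots,B_r$. Round $j$ releases $\sum_{i\in B_j}\phi_j(d_i)+Z_j$. This release is $(1,\delta)$-DP, with $\delta\le1/(100n)$.
* **(M2) Gaussian noise, reused rows.** Round $j$ releases $\sum_{i=1}^n\phi_{j,i}(d_i)+Z_j$, where $Z_j$ is standard Gaussian and $\|\phi_{j,i}(d)-\phi_{j,i}(d')\|\le1$ for all $d,d'$.
* **(M3) Local privacy, reused rows.** In every round, every row publishes a message drawn from a $1$-DP kernel applied to that row.

The statistics may have any finite dimension. Privacy is required only of each round separately, so the lower bounds also cover protocols with a smaller total budget.

### 2.1 Links with Bounded Influence

The influence function of the average of $\phi$ is $\phi(d)-\mathbb E_F\phi$. Its shape is fixed before the release. The influence function of a regression M-Estimator is a linear transform of $x\,\psi(y-x^T\beta(F))$, so it is centered on the solution. An M-Estimator can therefore recognize outliers at the scale $\sigma$. A perturbed statistic measures residuals from the current guess, and can recognize outliers only at the scale of that guess's error.

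One might hope to close this gap by encoding many guesses in one high-dimensional statistic. The next section shows that this gains very little.

## 3 The Price of Few Rounds

### 3.1 Contaminated Responses

**Theorem 1.** *Let $p$ exceed an absolute constant, let $1\le r,A\le p^{1/8}$, and let $n\le p^A$. For every $r$-round protocol there are $\|\beta\|\le R$ and $F\in\mathcal F_y(\beta)$ such that, with probability at least $0.9$,*
$$\|\hat\beta-\beta\|\ \ge\ R\left(\frac{c\,\lambda}{A^3r^a}\right)^r .$$
*Here $a=1$ in model (M1) and $a=7$ in models (M2) and (M3).*

The proof is in Appendix A.2.

**Remark 1.** The bound holds for every $\sigma$, including $\sigma=0$, and $A$ may grow with $p$. Additional data therefore help very slowly. For $p\le n\le\exp(p^{1/8})$, a single release has worst-case error at least $c\lambda R(\log p/\log n)^3$.

### 3.2 Trimmed Statistics Perturbation

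The matching procedure perturbs the sufficient statistics of the rows with small residuals, at all scales at once. It is a form of iterated trimmed least squares (see Bhatia et al., 2015). The last round is a one-step M-Estimator based on the RobHyt function of Slavković and Molinari (2021),
$$\rho_k(z)=\frac{k^2}{2}\log\cosh\frac{2z}{k},\qquad \psi_k(z)=\rho_k'(z)=k\tanh\frac{2z}{k}.$$

> **Algorithm 1: Trimmed Statistics Perturbation**
>
> INPUT: $r$ batches of $\lfloor n/r\rfloor$ rows, and the grid $\mathcal K$ of values $\sigma,2\sigma,4\sigma,\dots$ up to $C(R+\sigma)$.
>
> Set $\theta_0=0$. For $j=1,\dots,r$, using batch $j$ and the residual $u=y-x^T\theta_{j-1}$:
>
> 1. For each $k\in\mathcal K$, release a noisy average of $\mathbf 1\{|u|\le k\}$ and noisy averages $\hat H_k,\hat g_k$. If $j<r$, these are averages of $\mathbf 1\{|u|\le k\}xx^T$ and $\mathbf 1\{|u|\le k\}xu/k$. If $j=r$, they are averages of $\psi_k'(u)$ and $x\psi_k(u)/k$.
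> 2. Let $k_j$ be the smallest $k$ whose released frequency is at least $0.6$.
> 3. Set $\theta_j=\theta_{j-1}+k_j\hat H_{k_j}^{-1}\hat g_{k_j}$, or $\theta_j=\theta_{j-1}$ if this is undefined.
>
> OUTPUT: $\hat\beta=\theta_r$.

**Theorem 2.** *There is an absolute constant $\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $\sigma>0$, $0<\epsilon\le1$, $L=\log(2+R/\sigma)$ and $n\ge Cp^7r^4L^3/(\epsilon^2\lambda^3)$. Algorithm 1 can be implemented in each of the three models so that, for all $\|\beta\|\le R$ and $F\in\mathcal F_y(\beta)$, with probability at least $0.9$,*
$$\|\hat\beta-\beta\|\ \le\ R\left(\frac{C\lambda\log(er)}{r}\right)^r+C\lambda\sigma .$$
*In (M1) and (M3) the whole transcript is $\epsilon$-DP. In (M2) each row enters one Gaussian release, with sensitivity-to-noise ratio $\epsilon$.*

The clipping and noise are specified in the proof, in Appendix A.3. We have not optimized the polynomial sample size.

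For a given model, let $\mathcal E_r$ be the infimum of the errors that an $r$-round protocol can guarantee with probability $1/2$, uniformly over $\|\beta\|\le R$ and $F\in\mathcal F_y(\beta)$.

**Corollary 1.** *Fix $\lambda\le\lambda_0$ and $A\ge8$. Let $p\to\infty$ with $p^8\le n\le p^A$, $\sigma>0$ and $\log(2+R/\sigma)\le p^{1/9}$.*

1. *If $r$ is fixed and $\sigma\le\lambda^{r-1}R$, then $\mathcal E_r\asymp\lambda^rR$ in all three models, with constants depending only on $r$ and $A$.*
2. *If $R/\sigma\to\infty$, the smallest $r$ with $\mathcal E_r\le\sigma$ is*
$$(1+o(1))\,\frac{\log(R/\sigma)}{\log\log(R/\sigma)}$$
*in (M1), and is of the same order in (M2) and (M3).*

### 3.3 Contaminated Covariates

If outliers can also be leverage points, the first several rounds may give essentially no improvement.

**Theorem 3.** *Fix $A\ge1$, let $p\ge p_0(A)$ and $n\le p^A$. Suppose that*
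$$1\le r\le\tfrac19\log\log p,\qquad \lambda\ge p^{-16^{-r}/4}.$$
*For every $r$-round protocol in any of the three models, there are $\|\beta\|=R$ and $F\in\mathcal F_{xy}(\beta)$ such that $\|\hat\beta-\beta\|>0.99R$ with probability at least $0.9$.*

The proof is in Appendix A.5. The estimator $\hat\beta=0$ has error at most $R$. The condition on $\lambda$ holds for every fixed $\lambda$ once $p$ is large, and for fixed $r$ it allows polynomially small contamination.

**Remark 2.** Unrestricted central mechanisms do not face this obstacle. For $\sigma=1$ and small $\lambda$, Anderson et al. (2025, Theorem 1.4) attain error $O(\lambda\log(1/\lambda))$ under $\epsilon$-DP with contaminated covariates. Their sample size is polynomial in $p$, $1/\lambda$, $1/\epsilon$ and $\log R$. We do not claim that the number of rounds in Theorem 3 is tight.

## 4 Applications

### 4.1 Perturbed M-Estimation versus Perturbed Statistics

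Replace by zero every $x_i$ with $\|x_i\|>2\sqrt p$. With tuning constant $k=\sigma$, the Perturbed M-Estimator is
$$\tilde\beta=\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho_\sigma(y_i-x_i^T\theta)+\frac{8p}{n\epsilon}\|\theta\|^2+\frac{b^T\theta}{n},$$
where $b$ has density proportional to $\exp\{-\epsilon\|b\|/(8\sigma\sqrt p)\}$. The gradients of two losses differ by at most $4\sigma\sqrt p$. Each Hessian has rank at most one and norm at most $8p$. Hence $\tilde\beta$ is $\epsilon$-DP by the objective perturbation theorem of Kifer et al. (2012). A standard argument, given in Appendix A.6, bounds its error.

**Proposition 1.** *Let $\sigma>0$ and $n\le e^{p/2}/100$, and suppose that*
$$h:=\sigma\Big(\lambda+\sqrt{\frac pn}+\frac{p^{3/2}}{n\epsilon}\Big)+\frac{Rp}{n\epsilon}\le c\sigma .$$
*Then $\|\tilde\beta-\beta\|\le Ch$ with probability at least $0.9$, for all $\|\beta\|\le R$ and $F\in\mathcal F_y(\beta)$.*

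Thus $R$ enters only through a term of order $1/n$. For example, fix $\epsilon$ and a small $\lambda$, take $R=p\sigma$ and $n=p^3$, and let $p$ grow. The Perturbed M-Estimator has error $O(\lambda\sigma)$. By Theorem 1, any protocol with a fixed number of rounds has worst-case error $\Omega(p\sigma)$, even with $p^{100}$ rows. It takes $\Omega(\log p/\log\log p)$ rounds to reach error $\sigma$.

For $\epsilon\le1$, sufficient statistics perturbation with any $K$-norm noise, the functional mechanism and perturbed histograms are one-round instances of (M1). No change of clipping, binning, features, noise law or post-processing closes this gap.

### 4.2 Iterative Methods and Mallows Weights

Noisy gradient and Newton methods with independent Gaussian noise belong to (M2) when the noise standard deviation is at least the sensitivity of a step. So does noisy stochastic gradient descent, since the minibatches can be treated as public randomness. Theorem 1 bounds their number of iterations from below for every loss, clipping rule and step size.

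Slavković and Molinari (2021) also suggest Mallows weights to control the covariates. Theorem 3 limits any implementation in which both the weights and the fit come from the releases of Definition 1. Under covariate contamination, a bounded number of such steps fails in high dimension, even when the clean covariance is known.

## 5 Conclusions and Outlook

In contaminated regression, perturbing an M-Estimation problem can be far more accurate than perturbing a few sums. For Gaussian designs with contaminated responses and polynomial sample sizes, Corollary 1 gives the number of rounds that perturbed statistics need to reach the noise level.

Three questions remain. The first is to remove the factor $\log(er)$ between the bases in Theorems 1 and 2, and to decide whether $a=1$ holds when rows are reused. The second is to treat non-Gaussian central noise on reused rows, which our reduction does not cover. The third is to find the exact number of rounds under covariate contamination.

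## References

Anderson, P., Bakshi, A., Majid, M. and Tiegel, S. (2025). Sample-optimal private regression in polynomial time. arXiv:2503.24321.

Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Annals of Statistics*.

Awan, J. and Slavković, A. (2021). Structure and sensitivity in differential privacy: comparing K-norm mechanisms. *JASA*.

Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.

Bickel, P. (1975). One-step Huber estimates in the linear model. *JASA*.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *NeurIPS*.

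Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Diakonikolas, I., Kane, D., Ren, L. and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.

Huber, P. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.

Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*.

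Kifer, D., Smith, A. and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.

Lei, J. (2011). Differentially private M-estimators. *NeurIPS*.

Lev, O., Shenfeld, M., Srinivasan, V., Ligett, K. and Wilson, A. (2026). Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.

Liu, X., Jain, P., Kong, W., Oh, S. and Suggala, A. (2023). Label robust and differentially private linear regression: computational and statistical efficiency. *NeurIPS*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.

Rousseeuw, P. and Croux, C. (1994). The bias of k-step M-estimators. *Statistics & Probability Letters*.

Slavković, A. and Molinari, R. (2021). Perturbed M-Estimation: a further investigation of robust statistics for differential privacy. arXiv:2108.08266.

Smith, A., Thakurta, A. and Upadhyay, J. (2017). Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*.

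Zhang, J., Zhang, Z., Xiao, X., Yang, Y. and Winslett, M. (2012). Functional mechanism: regression analysis under differential privacy. *VLDB*.

## A Proofs

### A.1 Two General Lemmas

Let $\mathcal P_\ell$ be the linear span of the functions $P(t)a(y)$ on $\mathbb R^q\times\mathbb R$, where $P$ is a polynomial of degree less than $\ell$ and $a$ is bounded and measurable. A finite signed measure $\nu$ is *$\ell$-balanced* if it integrates all of $\mathcal P_\ell$ to zero. We write $\|\nu\|$ for the total mass of $|\nu|$.

The first lemma is a version of the hiding principle of Diakonikolas, Kane, Ren and Sun (2023). We give a direct proof.

**Lemma 1.** *Let $\nu$ be $\ell$-balanced and $m-q\ge12\ell$. Let $V$ be a uniformly random $m\times q$ matrix with orthonormal columns, and let $g\sim\mathcal N(0,I_m)$. For measurable $f$ with $|f|\le1$, put*
$$J(V)=\int\mathbb E_g\,f\big(Vt+(I-VV^T)g,\ y\big)\,d\nu(t,y).$$
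*Then*
$$\mathbb E\,J(V)^2\le\Big(\frac{12}{\sqrt{\ell(m-q)}}\Big)^{\ell}\,\|\nu\|\int\|t\|^{2\ell}\,d|\nu| .$$

*Proof.* Assume that the last integral is finite. Fix $t,t'$, and form $X=Vt+(I-VV^T)g$ and $X'=Vt'+(I-VV^T)g'$ with independent $g,g'$. The law of $(X,X')$ is invariant under simultaneous orthogonal maps. Its Gram matrix is $B+W$, where $B$ is the Gram matrix of $(t,t')$ and $W$ is a $2\times2$ Wishart matrix with $m-q$ degrees of freedom.

The average of $f(Ux,y)f(Ux',y')$ over orthogonal $U$ is a function $\Psi$ of the Gram matrix of $(x,x')$ and of $y,y'$, with $|\Psi|\le1$. Therefore
$$\mathbb E J(V)^2=\iint H(B,y,y')\,d\nu\,d\nu,\qquad H(B,y,y')=\mathbb E\,\Psi(B+W,y,y').$$

We next bound the derivatives of $H$ in $B$. The Wishart density $w_b$ with $b\ge12$ degrees of freedom is proportional to $\det(S)^{(b-3)/2}e^{-\operatorname{tr}S/2}$. Extended by zero, it is twice continuously differentiable with integrable derivatives. Its Fisher information for translation along $B$ is thus
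$$\frac{b-3}2\,\mathbb E\operatorname{tr}(S^{-1}BS^{-1}B)\le\frac{b-3}{2}\|B\|_F^2\,\mathbb E(\operatorname{tr}S^{-1})^2\le\frac{2\|B\|_F^2}{b-5}.$$
The last step uses that each diagonal entry of $S^{-1}$ has the law of $1/\chi^2_{b-1}$. By Cauchy–Schwarz, $\|\partial_Bw_b\|_1\le\|B\|_F\sqrt{2/(b-5)}$.

Write $W$ as a sum of $\ell$ independent Wishart matrices, each with $b\ge\lfloor(m-q)/\ell\rfloor$, so that $b-5\ge(m-q)/(2\ell)$. Placing one derivative on each convolution factor shows that $H$ has bounded derivatives up to order $\ell$, with
$$|\partial_B^\ell H|\le\big(2\|B\|_F\sqrt{\ell/(m-q)}\big)^\ell .$$

Expand $H$ at zero to order $\ell-1$. Every resulting monomial has total degree at most $2\ell-2$ in $(t,t')$, so it has degree less than $\ell$ in one of the two. Its coefficient is a bounded function of $(y,y')$. It therefore integrates to zero against $\nu\otimes\nu$.

Since $\ell!\ge(\ell/e)^\ell$, the remainder is at most $(6\|B\|_F/\sqrt{\ell(m-q)})^\ell$. Finally,
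$$\|B\|_F^\ell\le(\|t\|^2+\|t'\|^2)^\ell\le2^{\ell-1}\big(\|t\|^{2\ell}+\|t'\|^{2\ell}\big),$$
and integrating gives the claim. ∎

**Definition 2.** A *$\gamma$-chain* consists of hidden random variables $\omega_1,\dots,\omega_{r+1}$ and probability laws $Q_1,\dots,Q_{r+1}$ for a row, where $Q_j$ is determined by $\omega_1,\dots,\omega_j$. We require, for every $j\le r$, every value of $\omega_{<j}$ and every measurable $|f|\le1$,
$$\mathbb E\Big[\,\Big|\int f\,d(Q_{j+1}-Q_j)\Big|\ \Big|\ \omega_{<j}\Big]\le\gamma .$$

Suppose that $f$ is generated from $\omega_{<j}$ and independent randomness, and that $|f|\le M$. Telescoping gives
$$\mathbb E\Big|\int f\,d(Q_l-Q_j)\Big|\le Mr\gamma\qquad\text{for all } l\ge j.\tag{1}$$

**Lemma 2.** *Let $p$ exceed an absolute constant, $A\ge1$, $n\le p^A$ and $r\le p$. Consider a $\gamma$-chain, with $\gamma\le3p^{-3A}$ in (M1) or $\gamma\le3p^{-6r^2A}$ in any of the three models. For every $r$-round protocol there is a transcript law, depending on the hidden variables only through $\omega_1,\dots,\omega_r$, whose expected total variation distance from the transcript law under $Q_{r+1}^{\otimes n}$ is at most $0.02$.*

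*Proof.* Condition on the public randomness, and fix a reference row $d_0$.

*Model (M1).* Define an ideal run in which batch $j$ is drawn from $Q_j$. The choices made for round $j$ of this run depend only on $\omega_{<j}$ and independent randomness. Given the past, let $K(d)$ be the law of $\phi_j(d)+Z_j$. Replacing rows one at a time shows that the real and ideal laws of release $j$ are within
$$|B_j|\,\mathrm{TV}(KQ_{r+1},KQ_j).$$

The other rows only translate the release, so $K$ is itself $(1,\delta)$-DP. Let $f(d,\cdot)$ be the density of the absolutely continuous part of $K(d)$ with respect to $K(d_0)$, truncated at $e$. Then $K(d)-f(d,\cdot)K(d_0)$ is a positive measure of mass at most $\delta$. Hence
$$\mathrm{TV}(KQ_{r+1},KQ_j)\le\tfrac12\,\mathbb E_{w\sim K(d_0)}\Big|\int f(d,w)\,d(Q_{r+1}-Q_j)(d)\Big|+\delta .$$
Couple the two runs until they first differ, average over the ideal past, and apply (1). The expected distance is at most $n(2r\gamma+\delta)\le6/p+0.01$.

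*Models (M2) and (M3).* In (M2), for a set $I$ of at most $r$ rows, define the *$I$-refinement* as follows. In each round $j$, every $i\in I$ publishes its own message $\phi_{j,i}(d_i)$ plus Gaussian noise of variance $1/r$. The sum over the other rows is published with noise variance $1-|I|/r$. The protocol continues with the total, which has the original law. A refinement's transcript is a function of that of any larger refinement. In (M3), every refinement is the protocol itself.

Let $\Delta_j$ be the largest expected distance between the laws of the first $j$ rounds under $\bigotimes_iQ_{l_i}$ and under $Q_j^{\otimes n}$. The maximum is over refinements with $|I|\le r-j$ and indices $l_i\ge j$. Take $Q_0$ to be any fixed law, so that $\Delta_0=0$. We claim that
$$\Delta_j\le n\Big(2\Delta_{j-1}+\sqrt{2r\gamma e^{r^2}}\Big).\tag{2}$$

Change the row laws to $Q_j$ one at a time. When changing row $i$ from $Q_l$, pass to the $(I\cup\{i\})$-refinement. Let $\tau$ be its first $j-1$ rounds, and let $w$ be the message of row $i$ in round $j$. Row $i$ acts only through its own messages. Given $(\tau,w)$, the law of the rest of round $j$ therefore does not depend on the law of row $i$. It suffices to compare the two laws of $(\tau,w)$.

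Let $f(d)$ be the likelihood ratio of $(\tau,w)$ when row $i$ equals $d$ rather than $d_0$. It is the product of the likelihood ratios of that row's $j$ messages, and it does not involve the laws of the other rows. The distance to be bounded equals
$$\mathbb E\Big(1-\frac{\int f\,dQ_l}{\int f\,dQ_j}\Big)_+ ,$$
computed with row $i$ drawn from $Q_j$. After integrating out $w$, this is the mean of a function of $\tau$ with values in $[0,1]$. That function also does not involve the laws of the other rows.

We may thus change all the other rows to $Q_{j-1}$ at an expected cost of at most $2\Delta_{j-1}$. After this change the distance equals
$$\tfrac12\,\mathbb E_0\Big|\int f\,d(Q_l-Q_j)\Big| ,$$
where under $\mathbb E_0$ row $i$ equals $d_0$ and the others follow $Q_{j-1}$. Now $f$ is generated from $\omega_{<j}$ and independent randomness.

Each factor of $f(d)$ has conditional second moment at most $e^r$ in (M2), and at most $e$ in (M3). So $\mathbb E_0f(d)^2\le e^{r^2}$ for every $d$. Truncating $f$ at $M$ and using (1) bounds the expected distance by $\frac12(Mr\gamma+2e^{r^2}/M)$. Optimizing over $M$ proves (2).

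It follows that $\Delta_r^2\le(2n)^{2r}\,2r\gamma e^{r^2}\le6/p$. The transcript law under $Q_r^{\otimes n}$ has the required property. ∎

### A.2 Proof of Theorem 1

Let $\varphi$ be the standard normal density, $\delta_z$ the point mass at $z$, and $g(y)=e^{-|y|/\sqrt\ell}/(2\sqrt\ell)$. The next lemma shows that a small contamination can conceal a small tilt of the regression plane.

**Lemma 3.** *For $\ell\ge1$ and $0<\kappa\le1/2$ there is a measurable $h(t,s,y)$ with $|h|\le C\kappa\ell^3$ and $\int h(t,s,y)g(y)\,dy=0$ for all $t,s$, such that*
$$\nu=\varphi(t)\varphi(s)\,dt\,ds\,\big[\delta_{t+\kappa s}(dy)-\delta_t(dy)-h(t,s,y)g(y)\,dy\big]$$
*is $\ell$-balanced on $\mathbb R^2\times\mathbb R$.*

*Proof.* Let $U=\varphi P$, where $P$ is a univariate, possibly complex, polynomial of degree at most $\ell$. Chebyshev's extremal inequality gives
$$|P(t)|\le(2z)^\ell\max_{|u|\le\sqrt\ell}|P(u)|\qquad\text{for } z=|t|/\sqrt\ell\ge1 .$$
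Since $\log(2z)+\frac12-\frac{z^2}2\le-z$ for $z\ge4$, we obtain, for all $t$,
$$|U(t)|\le e^4\|U\|_\infty e^{-|t|/\sqrt\ell}.\tag{3}$$

Now let $\deg P<\ell$. The Fourier transform of $U$ has the same form as $U$ and is bounded by $\|U\|_1$. Applying (3) to it and inverting gives $\|U\|_\infty\le C\sqrt\ell\,\|U\|_1$ and $\|U'\|_\infty\le C\ell\|U\|_1$. Inequality (3) applies to both $U$ and $U'$. Using these bounds in each variable, any $U(t,s)=\varphi(t)\varphi(s)P(t,s)$ with $\deg P<\ell$ satisfies
$$|\partial_tU(t,s)|\le C\ell^{3/2}e^{-(|t|+|s|)/\sqrt\ell}\,\|U\|_1.\tag{4}$$

For $\Phi\in\mathcal P_\ell$, put $U_y(t,s)=\varphi(t)\varphi(s)\Phi(t,s,y)$. With $t,s$ independent standard normals, define
$$\Lambda(\Phi)=\mathbb E\big[\Phi(t,s,t+\kappa s)-\Phi(t,s,t)\big]=\iint\big[U_y(y-\kappa s,s)-U_y(y,s)\big]\,ds\,dy .$$
By (4) and $\kappa\le1/2$, the inner integral is at most
$$C\kappa\ell^{3/2}e^{-|y|/\sqrt\ell}\|U_y\|_1\int|s|e^{-|s|/(2\sqrt\ell)}ds\ \le\ C\kappa\ell^3g(y)\|U_y\|_1$$
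in absolute value. Thus $\Lambda$ has norm at most $C\kappa\ell^3$ on the subspace $\mathcal P_\ell$ of $L^1(\varphi\otimes\varphi\otimes g)$. By the Hahn–Banach theorem it is represented by a function $h_0$ with $|h_0|\le C\kappa\ell^3$.

The functional $\Lambda$ vanishes on polynomials in $(t,s)$ alone. So $\bar h=\int h_0\,g\,dy$ is orthogonal, under $\varphi\otimes\varphi$, to all polynomials of degree less than $\ell$. Hence $h=h_0-\bar h$ also represents $\Lambda$, and it has the stated properties. ∎

**Construction.** Take $\ell=\lceil30A\rceil$ in (M1) and $\ell=\lceil60r^2A\rceil$ otherwise. Then $\ell\le\sqrt p$ for large $p$. Choose $\kappa=c\lambda/(r\ell^3)\le1/2$ so that $|h|\le\lambda/r$.

Let the hidden variables be a uniformly random orthonormal sequence $v_1,\dots,v_{r+1}$. Set
$$R_j=\frac{R\kappa^{j-1}}2,\qquad t_j=v_j^Tx,\qquad \mu_j=\sum_{i\le j}R_it_i,\qquad \beta=\sum_{j\le r+1}R_jv_j ,$$
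with $\mu_0=0$. Then $\|\beta\|\le R$ and $x^T\beta=\mu_{r+1}$.

For $j\le r$, let $G_j$ and $S_j$ be the images of $g(y)dy$ and $h(t_j,t_{j+1},y)g(y)dy$ under $y\mapsto R_jy$. For each $x$, the signed measure $S_j$ has total mass zero and $|S_j|\le(\lambda/r)G_j$.

Define positive measures on $\mathbb R$, not depending on $x$, by the backward recursion
$$N_j=(1-\lambda)\mathcal N(0,\sigma^2)+\frac\lambda r\sum_{i=j+2}^rG_i*N_i,\qquad j=r,r-1,\dots,-1 .$$
By induction each has mass at most one. For $1\le j\le r+1$, let $Q_j$ have $x\sim\mathcal N(0,I_p)$ and conditional response law
$$\delta_{\mu_j}*N_{j-1}+\frac\lambda r\sum_{i=1}^{\min(j,r)}\delta_{\mu_{i-1}}*G_i*N_i-\sum_{i=1}^{j-1}\delta_{\mu_{i-1}}*S_i*N_i+(1-\|N_{-1}\|)\delta_0 .$$
This measure is positive because $|S_i|\le(\lambda/r)G_i$. It has mass one, since its first two terms together have mass $\|N_{-1}\|$. It depends only on $v_1,\dots,v_j$. Moreover, $Q_{r+1}\ge(1-\lambda)F_\beta$, so $Q_{r+1}\in\mathcal F_y(\beta)$.

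**The chain property.** By the recursion for $N_j$, the conditional measure of $Q_{j+1}-Q_j$ is
$$\big(\delta_{\mu_{j+1}}-\delta_{\mu_j}-\delta_{\mu_{j-1}}*S_j\big)*N_j .$$
The bracket is the image, under $y\mapsto\mu_{j-1}+R_jy$, of the bracket in Lemma 3 at $(t,s)=(t_j,t_{j+1})$.

Fix $v_{<j}$ and $|f|\le1$. Split $x=x_\parallel+x_\perp$ along the span of $v_{<j}$ and its complement. The function
$$\tilde f(x_\perp,y)=\mathbb E_{x_\parallel}\int f(x_\parallel+x_\perp,\ \mu_{j-1}+R_jy+z)\,N_j(dz)$$
is bounded by one. The integral $\int f\,d(Q_{j+1}-Q_j)$ equals $J(V)$ of Lemma 1 for $\tilde f$, with $V=(v_j,v_{j+1})$ and $m=p-j+1$.

The $(t,s)$-marginal of $|\nu|$ is at most $3\,\mathcal N(0,I_2)$, and $m-2\ge p/2\ge12\ell$. The $2\ell$-th moment of the norm under $\mathcal N(0,I_2)$ is at most $(2\ell)^\ell$. Lemma 1 therefore gives
$$\mathbb EJ(V)^2\le9\big(34\sqrt{\ell/p}\big)^\ell\le9p^{-\ell/5}.$$
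We have a $\gamma$-chain with $\gamma=3p^{-\ell/10}$, and Lemma 2 applies.

**Conclusion.** Under the ideal transcript law, $\hat\beta$ is independent of $v_{r+1}$ given $v_1,\dots,v_r$. The vector $v_{r+1}$ is uniform on the unit sphere of a space of dimension $p-r$. By Markov's inequality for a squared coordinate, any ball of radius $1/2$ contains it with probability at most $4/(3(p-r))\le0.01$.

Under the real law, averaged over the hidden variables, we thus have $\|\hat\beta-\beta\|>R_{r+1}/2=R\kappa^r/4$ with probability at least $0.97$. Some value of the hidden variables attains this average. Substituting $\ell$ and adjusting $c$ completes the proof. ∎

### A.3 Proof of Theorem 2

**Releases.** Let $\zeta=\lambda/r$. A round involves $N\le Cp^2L$ scalar statistics. Each is bounded in absolute value by $2+x_a^2+x_b^2$ for some coordinates $a,b$. Since $x$ is standard Gaussian under $F$, clipping each statistic to $[-T,T]$ with $T=C\log(p/\zeta)$ changes its mean by at most $\zeta/(3p)$.

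In (M3), each row of the batch publishes its clipped statistics with independent Laplace noise of scale $2TN/\epsilon$. In (M1), we release the sum of these messages. In (M2), we add Gaussian noise of standard deviation $2T\sqrt N/\epsilon$ to the sum and rescale. Each row is used once, which gives the privacy claims.

The assumption on $n$ implies $\lfloor n/r\rfloor\ge C(TNp/(\epsilon\zeta))^2\log(eNr)$. Apply Bernstein's inequality conditionally on earlier rounds. With probability at least $0.9$, all released entries are within $\zeta/p$ of their unclipped population values. All vector and operator norm errors are then at most $\zeta$. We work on this event.

**The selected scale.** Write $\eta_j=\beta-\theta_j$, $s_j^2=\|\eta_{j-1}\|^2+\sigma^2$ and $z=y-x^T\beta$. The residual in round $j$ is $u=x^T\eta_{j-1}+z$, which is $\mathcal N(0,s_j^2)$ under $F_\beta$.

For $\lambda_0\le0.1$, every $k\ge2s_j$ passes the test in step 2. Any $k$ that passes satisfies $1/2\le F(|u|\le k)\le0.8k/s_j+\lambda$. Hence
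$$s_j/2\le k_j\le4s_j .$$
The grid is long enough because (5) below keeps $\|\eta_j\|\le R+2C_1\sigma$, by induction.

**Trimming rounds.** Let $j<r$, and let $H,g$ be the population values at $k_j$. The retained event has probability at least $1/2$, while $\mathbb P(|a^Tx|\le1/4)\le0.2$ for unit $a$. So $H\succeq cI$ and, for small $\lambda_0$,
$$\|\eta_j\|\le C\big(\|k_jg-H\eta_{j-1}\|+\zeta s_j\big),\qquad k_jg-H\eta_{j-1}=\mathbb E_F[\mathbf 1\{|u|\le k_j\}\,xz].$$

The clean part of this expectation has norm at most $\sigma$. Let $a_j$ be a unit vector in the direction of the contaminated part, and put
$$M_j(x)=1+|a_j^Tx|+|x^T\eta_{j-1}|/k_j .$$
The contaminated part has norm at most $\lambda k_jb_j$, where
$$b_j=\mathbb E_G\Big[M_j\,\frac{|z|}{k_j}\,\mathbf 1\Big\{\frac{|z|}{k_j}\le M_j\Big\}\Big]\le\mathbb EM_j^2\le C .$$
These are population expectations, with the vectors and scales of the realized run held fixed. Consequently, for an absolute constant $C_1\ge1$ and small $\lambda_0$,
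$$\|\eta_j\|\le c_j\|\eta_{j-1}\|+C_1\sigma,\qquad c_j=C_1(\lambda b_j+\zeta)\le\tfrac1{64}.\tag{5}$$

Once the error is at most $2C_1\sigma$, it stays so. Suppose then that $r\ge2$ and $\|\eta_{r-1}\|>2C_1\sigma$. All earlier errors exceed this level too, and (5) gives
$$\|\eta_j\|\le2c_j\|\eta_{j-1}\|\le\|\eta_{j-1}\|/32\qquad(j<r).$$
It follows that $k_{j+1}\le8\|\eta_j\|\le\|\eta_{j-1}\|/4\le k_j/2$.

Because the scales decrease geometrically, one outlier cannot matter in many rounds. With $M=\max_{j<r}M_j$,
$$\sum_{j<r}\frac{|z|}{k_j}\mathbf 1\Big\{\frac{|z|}{k_j}\le M\Big\}\le2M,\qquad\text{so}\qquad\sum_{j<r}b_j\le2\,\mathbb EM^2\le C\log(er).$$
The last step is the Gaussian maximal inequality. By the inequality of arithmetic and geometric means, in all cases,
$$\|\eta_{r-1}\|\le R\big(C\lambda\log(er)/r\big)^{r-1}+2C_1\sigma.\tag{6}$$

**Last round.** Write $k=k_r$. Gaussian integration by parts gives
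$$\mathbb E_{F_\beta}[x\psi_k(u)]=\eta_{r-1}\,\mathbb E_{F_\beta}\psi_k'(u).$$
Since $k\ge s_r/2$ and $\psi_k'\ge0$, we have $H=\mathbb E_F\psi_k'(u)\ge c$. Also,
$$\|kg-H\eta_{r-1}\|=\lambda\big\|\mathbb E_G[x\psi_k(u)-\eta_{r-1}\psi_k'(u)]\big\|\le\lambda(k+2\|\eta_{r-1}\|)\le6\lambda s_r .$$
Thus $\|\eta_r\|\le C\lambda(\|\eta_{r-1}\|+\sigma)$. Combining this with (6) and $r\le2^r$ proves the theorem. ∎

### A.4 Proof of Corollary 1

Take $\epsilon=1$, and decrease $\lambda_0$ so that the last term in Theorem 2 is at most $\sigma/2$. For $r\le p^{1/9}$ and large $p$, the hypotheses of Theorems 1 and 2 hold. Part 1 follows directly.

For part 2, let $K=R/\sigma$ and $r=(b+o(1))\log K/\log\log K$ with $b>0$ fixed. The first term in Theorem 2 is $RK^{-b+o(1)}$, which is $o(\sigma)$ if $b>1$. The bound in Theorem 1 is $RK^{-ab+o(1)}$, which exceeds $\sigma$ if $b<1/a$. Since $\mathcal E_r$ is nonincreasing in $r$, the claim follows. ∎

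### A.5 Proof of Theorem 3

Put $q_j=\lceil p^{16^{-j}}\rceil$ for $0\le j\le r$, and $\ell=\lceil48\cdot16^rr^2A\rceil$. The bound on $r$ gives $16^r\le(\log p)^{1/3}$. Hence
$$\log q_r\ge(\log p)^{2/3},\qquad \ell\log\ell=o(\log q_r),\qquad \lambda\ge q_r^{-1/4}.\tag{7}$$

**A masking law.** Let $\Gamma_q$ be the law of $q\sqrt w\,g$, where $g\sim\mathcal N(0,I_q)$ and $w$ is independent and uniform on $\{1,\dots,\ell\}$. We claim that, for $\deg P<\ell$ and $t\in\mathbb R^q$,
$$|P(t)-P(0)|\le C^\ell\,\frac{\|t\|}q\Big(1+\frac{\|t\|}q\Big)^\ell\int|P|\,d\Gamma_q.\tag{8}$$

Indeed, $w\mapsto\mathbb EP(t+q\sqrt w\,g)$ is a polynomial of degree less than $\ell$. Its $\ell$-th difference vanishes, so
$$P(t)=\sum_{w=1}^\ell(-1)^{w-1}\binom\ell w\,\mathbb EP(t+q\sqrt w\,g).$$
Let $P_w(\cdot)=P(q\sqrt w\,\cdot)$ and $\alpha=t/(q\sqrt w)$. The Hermite expansion and Cauchy–Schwarz give
$$|\mathbb EP_w(g+\alpha)-\mathbb EP_w(g)|\le\|P_w\|_2\Big(\sum_{i=1}^{\ell-1}\frac{\|\alpha\|^{2i}}{i!}\Big)^{1/2},$$
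with norms of $P_w$ taken under $\mathcal N(0,I_q)$. Gaussian hypercontractivity states that $\|P_w\|_4\le3^{\ell/2}\|P_w\|_2$. With Hölder's inequality this yields $\|P_w\|_2\le3^\ell\|P_w\|_1$. Summing over $w$ proves (8).

**Construction.** Let $v_1,\dots,v_p$ be a uniformly random orthonormal basis. Set $V_j=\operatorname{span}(v_1,\dots,v_{q_j})$ and $\beta=Rv_1$. The hidden variables are $\omega_j=V_j$ for $1\le j\le r$, and $\omega_{r+1}=v_1$.

Let $\pi=\mathcal N(0,R^2+\sigma^2)$ and $\bar y=y/\sqrt{R^2+\sigma^2}$. Let $\pi'$ be the probability law proportional to $(1+|\bar y|)^{\ell+1}\pi$. Its normalizing constant is at most $(C\ell)^\ell$. Define
$$F_*=\mathcal N(0,I_p)\otimes\pi,\qquad G_*=\mathcal N(0,I_p)\otimes\pi' .$$
For $1\le j\le r$, obtain $G_j$ from $G_*$ by giving the $V_j$-component of $x$ the law $\Gamma_{q_j}$. Put
$$D_j=\frac\lambda r(G_{j+1}-G_*)\quad(j<r),\qquad D_r=(1-\lambda)(F_\beta-F_*).$$

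Both $D_j$ and $G_j$ are products of a standard Gaussian on $V_j^\perp$ and a fixed measure in $(t,y)$, where $t\in\mathbb R^{q_j}$ holds the first $q_j$ basis coordinates of $x$. The two laws in $D_j$ have the same $y$-marginal. Under either law, conditionally on $y$, the $L^{2\ell}$ norm of $\|t\|$ is at most $C\ell\sqrt{q_j}$ if $j<r$, because $q_{j+1}^{3/2}\le C\sqrt{q_j}$. If $j=r$, it is at most $C\ell\sqrt{q_r}(1+|\bar y|)$.

For $\Phi\in\mathcal P_\ell$, apply (8) to $\Phi(\cdot,y)$ for each $y$. The terms $\Phi(0,y)$ cancel between the two laws. When $j=r$, the powers of $1+|\bar y|$ are absorbed by $\pi'$. Using (7) for the second inequality, we get
$$\Big|\int\Phi\,dD_j\Big|\le(C\ell)^{C\ell}q_j^{-1/2}\int|\Phi|\,dG_j\le\frac\lambda r\int|\Phi|\,dG_j .$$
By Hahn–Banach there is $S_j=h_j(t,y)G_j$, with $|h_j|\le\lambda/r$, such that the $(t,y)$-part $\nu_j$ of $D_j-S_j$ is $\ell$-balanced.

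Average $h_j$ over the orthogonal maps of $V_j$ that preserve $\omega_{j+1}$. These maps preserve $D_j$, $G_j$ and $\mathcal P_\ell$. So we may assume that $S_j$ depends only on $(\omega_j,\omega_{j+1})$. Define
$$Q_j=(1-\lambda)F_*+\frac\lambda r\big(G_1+(r-1)G_*\big)+\sum_{i<j}(D_i-S_i).$$
Each $Q_j$ is determined by $\omega_{\le j}$ and has mass one. It is positive, because each $-S_i$ is accompanied by $(\lambda/r)G_i$. In addition,
$$Q_{r+1}=(1-\lambda)F_\beta+\sum_{i\le r}\Big(\frac\lambda rG_i-S_i\Big)\in\mathcal F_{xy}(\beta).$$

**The chain property.** Given $\omega_{<j}$, the frame $(v_1,\dots,v_{q_j})$ is uniform in $V_{j-1}$. Integrate out the Gaussian component on $V_{j-1}^\perp$, and apply Lemma 1 with $m=q_{j-1}$ and $q=q_j$. We have
$$\|\nu_j\|\le3,\qquad\int\|t\|^{2\ell}d|\nu_j|\le3(C\ell q_j^{3/2})^{2\ell},\qquad q_j\le2q_{j-1}^{1/16}.$$
Together with (7), these give
$$\mathbb EJ(V)^2\le9\big(C\ell^2q_j^3/\sqrt{q_{j-1}}\big)^\ell\le9q_{j-1}^{-\ell/4}\le9p^{-12r^2A}.$$
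So Lemma 2 applies.

Under the ideal law, $\hat\beta$ is independent of $v_1$ given $V_1,\dots,V_r$, and $v_1$ is uniform on the unit sphere of $V_r$. Any ball of radius $0.99$ contains $v_1$ with probability at most $1/((1-0.99^2)q_r)\le0.01$. Averaging as in Appendix A.2 completes the proof. ∎

### A.6 Proof of Proposition 1

With probability at least $1-ne^{-p/2}\ge0.99$, no covariate is replaced, so we may analyze the original rows. Write $z_i=y_i-x_i^T\beta$ and $\psi=\psi_\sigma$. The derivative of the objective at $\beta+u$ in direction $u$ is at least
$$\frac1n\sum_i\big[\psi(z_i)-\psi(z_i-x_i^Tu)\big]x_i^Tu-\|u\|\Big(\Big\|\frac1n\sum_i\psi(z_i)x_i\Big\|+\frac{16pR}{n\epsilon}+\frac{\|b\|}n\Big).$$

The vector $\psi(z)x$ has mean of norm at most $\lambda\sigma$, and its squared norm has mean at most $\sigma^2p$. Also $\mathbb E\|b\|=8\sigma p^{3/2}/\epsilon$. By Markov's inequality, the term in parentheses is at most $Ch$ with probability $0.98$.

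The function $\psi$ is increasing, with $\psi'\ge c$ on $[-2\sigma,2\sigma]$. Each summand of the first term is therefore at least
$$c\,\mathbf 1\{|z_i|\le\sigma\}\min\{(x_i^Tu)^2,\sigma^2\}.$$
For $\|u\|\le\sigma$, this has mean at least $c'\|u\|^2$ for an absolute $c'>0$. It is $C\sigma$-Lipschitz in $x_i^Tu$ and vanishes at zero. By symmetrization and the contraction inequality, with probability $0.99$ its empirical mean is within $C\sigma\varrho\sqrt{p/n}$ of its expectation, uniformly on a given sphere $\|u\|=\varrho\le\sigma$.

On that sphere the derivative is at least $c'\varrho^2-Ch\varrho$. This is positive for $\varrho=C_2h$ with $C_2$ large, and $\varrho\le\sigma$ by the assumption on $h$. By convexity, the minimizer lies inside the sphere. ∎
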